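# What Doubly Robust Joint Learning Converges To: An Effective Propensity Law for Ratings Missing Not at Random

Claude

*Autonomous unpublished manuscript*

## Abstract

Users tend to rate the items they like, so observed ratings are missing not at random. A standard remedy trains a prediction model and an error imputation model jointly on a doubly robust loss. Its guarantees hold the imputed errors fixed, although they are learned from the same ratings. We determine what this method learns when both models are matrix factorizations with weight decay. First, we show that every equilibrium is an inverse-propensity-scoring solution with thresholded singular values, and that alternating training approaches such solutions from any start. Second, we find the limit of the solution under sparse, heterogeneous, rating-dependent sampling. The learner acts as if each supplied propensity $\hat p$ were replaced by $\hat p+\gamma$, where $\gamma$ solves an explicit deterministic program. Even with exact propensities, joint learning is therefore consistent only above a sharp weight-decay threshold. For identically distributed binary ratings, the fraction of selection bias removed below the threshold equals the ratio of the weight decay to the threshold.

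## 1 Introduction

A recommender system sees few of its users' ratings, and whether a rating is seen depends on its value (Marlin et al., 2007). Such ratings are *missing not at random* (MNAR), and a model fitted to them overestimates how much users like a typical item.

Inverse propensity scoring (IPS) divides the loss of each observed rating by its probability of being observed (Schnabel et al., 2016). Wang et al. (2019) add imputed errors to obtain a doubly robust (DR) estimator, which is unbiased if either the propensities or the imputed errors are accurate. They then train the prediction and imputation models against each other. As they note, their generalization bound fixes the imputed errors and covers only the inner loop. It leaves open whether the *trained* predictor is free of selection bias.

Existing theory describes two extremes. Under a strong norm constraint, exact propensities remove the bias (Schnabel et al., 2016; Ma & Chen, 2019). For a model that interpolates its data, weights have no effect (Byrd & Lipton, 2019; Zhai et al., 2023). These results neither locate the transition nor quantify the bias between the extremes.

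We do both. Consider $N$ users, $M$ items and identically distributed binary ratings $r$, each observed with a small probability $p(r)$ that the learner knows exactly. Let $\nu$ be the smaller of the two weight decays. We prove that the average prediction of joint learning converges to

$$\theta\,\mathbb E[r]+(1-\theta)\,\mathbb E[r\mid\text{observed}],\qquad \theta=\min\{1,\nu/\nu_c\},\tag{1}$$

where

$$\nu_c=(\sqrt N+\sqrt M)\sqrt{\mathbb E\big[(r-\mathbb Er)^2/p(r)\big]}.\tag{2}$$

This is a special case of a law that allows general bounded ratings, user- and item-specific selection, and wrong propensities.

Our contributions are as follows.

- We solve for the equilibria of joint learning and prove global convergence, for every data set and all supplied propensities.
- We prove the effective propensity law, which gives the limit of both IPS and joint learning, including when they overfit.
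- We obtain necessary and sufficient conditions for consistency with exact propensities. One of them can be read off the trained model.

## 2 Preliminaries

Let $\mathcal D$ be the set of user-item pairs $e=(u,i)$, and let $n=N+M$. Pair $e$ has a rating $r_e$, an observation indicator $o_e$ and a supplied propensity $\hat p_e\in(0,1]$. The observed pairs form the set $\mathcal O$.

We write $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$ for the spectral, nuclear and Frobenius norms, and $\circ$ for the entrywise product. The map $\mathcal S_\tau$ replaces each singular value $\sigma$ by $(\sigma-\tau)_+$. Recall that $Q\in c\,\partial\|A\|_*$ means $\|Q\|\le c$ and $\langle Q,A\rangle=c\|A\|_*$.

Both models are factorizations $UV^\top$ of unrestricted latent dimension, so weight decay is a nuclear norm penalty (Srebro et al., 2004). Let $\alpha>0$ and $\beta>0$ be the weight decays of the prediction and imputation models, and let $\nu=\min\{\alpha,\beta\}$. Define

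$$\ell(H)=\frac12\sum_{e\in\mathcal O}\frac{(r_e-H_e)^2}{\hat p_e},\qquad Q(H)_e=\frac{o_e(r_e-H_e)}{\hat p_e},\qquad \mathcal L(H)=\ell(H)+\nu\|H\|_* .$$

Thus $Q=-\nabla\ell$, and $\mathcal L$ is the IPS objective.

Let $F$ be the predicted ratings and $G$ the imputed signed errors. Up to a factor of two, the losses of Wang et al. (2019) are the following. The imputation model minimizes $\ell(F+G)+\beta\|G\|_*$. The prediction model freezes $H=F+G$ by a stop-gradient and minimizes, over $F'$,

$$\frac12\sum_{e\in\mathcal D}\Big[(F'_e-H_e)^2+\frac{o_e}{\hat p_e}\big((F'_e-r_e)^2-(F'_e-H_e)^2\big)\Big]+\alpha\|F'\|_* .$$

Up to a constant, this equals $\frac12\|F'-H-Q(H)\|_F^2+\alpha\|F'\|_*$. We call $(F,G)$ an *equilibrium* if each model minimizes its own loss. With $Q=Q(F+G)$, this means

$$Q\in\beta\,\partial\|G\|_*,\qquad G+Q\in\alpha\,\partial\|F\|_* .\tag{3}$$

## 3 Joint Learning Equilibrium

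The results of this section need no assumption on the data. Let $\tau=\alpha-\nu$.

**Theorem 3.1 (Equilibria).** *The equilibria are exactly the pairs $F=\mathcal S_\tau(H)$, $G=H-F$, where $H$ minimizes $\mathcal L$.*

*Proof.* If $G\ne0$, the first condition in (3) gives $\|G+Q\|=\|G\|+\beta$. When $\alpha\le\beta$, the second condition therefore forces $G=0$, and (3) becomes the optimality condition for $\mathcal L$.

Let $\alpha>\beta$. At an equilibrium, $\|G\|\le\tau$ and $\|Q\|\le\beta$, while $\langle G+Q,F\rangle=(\tau+\beta)\|F\|_*$. Hence $G\in\tau\,\partial\|F\|_*$, which says that $F=\mathcal S_\tau(H)$ for $H=F+G$. Also $\langle Q,H\rangle=\beta(\|F\|_*+\|G\|_*)\ge\beta\|H\|_*$, so $H$ minimizes $\mathcal L$.

Conversely, the stated pair has $\|H\|_*=\|F\|_*+\|G\|_*$. So $Q$ lies in both $\beta\,\partial\|F\|_*$ and $\beta\,\partial\|G\|_*$. Adding $G\in\tau\,\partial\|F\|_*$ gives (3). □

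The two models minimize different losses, so convergence is not automatic. Let $G_t$ minimize the imputation loss at $F_t$, and put $H_t=F_t+G_t$. Update the predictor by one proximal gradient step:

$$F_{t+1}=\mathcal S_{\eta\alpha}\big(F_t+\eta\,(G_t+Q(H_t))\big).$$

**Theorem 3.2 (Global Convergence).** *Let $0<\eta\le\min_e\hat p_e$. From any $F_0$, the sequence $H_t$ converges to the set of minimizers of $\mathcal L$. If the minimizer is unique, $(F_t,G_t)$ converges to the equilibrium.*

*Proof.* The convex function $\Psi(F,G)=\ell(F+G)+\nu\|F\|_*+\beta\|G\|_*$ is at least $\mathcal L(F+G)$ and has the same minimum. One round consists of four moves, none of which increases $\Psi$.

1. Transfer $\eta G$ from $G$ to $F$. This uses $\nu\le\beta$.
2. Replace $F$ by $\mathcal S_{\eta\nu}(F+\eta Q(H_t))$. This proximal gradient step lowers $\Psi$ by at least its squared length divided by $2\eta$.
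3. Replace $F$ by $\mathcal S_{\eta\tau}(F)$ and add the removed part to $G$. This uses $\beta=\nu$ whenever $\tau>0$.
4. Minimize over $G$.

So the iterates are bounded and the length of move 2 tends to zero. Every limit point of the pairs produced by move 1 then satisfies $Q\in\nu\,\partial\|F\|_*$ and $Q\in\beta\,\partial\|G\|_*$, and hence minimizes $\Psi$. It follows that $\mathcal L(H_t)\to\min\mathcal L$.

Finally, $F_{t+1}=\mathcal S_{\eta\alpha}\big((1-\eta)F_t+\eta(H_t+Q(H_t))\big)$ is a $(1-\eta)$-contraction in $F_t$. If $H_t$ converges, then $F_t$ converges to the fixed point of the limiting map, which is the equilibrium. □

## 4 Effective Propensity Law

By Theorem 3.1, it remains to understand the minimizers of $\mathcal L$. We let $n\to\infty$ with a sampling rate $p=p_n$. The number of ratings per user is of order $d=np$. Fix a constant $L$ and assume the following.

**(A1)** The triples $(r_e,o_e,\hat p_e)$ are independent across $e$, and $|r_e|\le1$. Both $\pi_e=P(o_e=1)$ and $\hat p_e$ lie in $[p/L,Lp]$.

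**(A2)** $N,M\ge n/L$, $p\to0$ and $d/\log^4n\to\infty$. The weight decays lie in $[L^{-1}\sqrt{n/p},\,L\sqrt{n/p}]$.

Dependence within a triple is arbitrary, so selection and the supplied propensity may both depend on the rating. Ratings may be discrete. The scale $\sqrt{n/p}$ is that of the spectral norm of the sampling noise.

For an *inflation* $\gamma\ge0$, define a weighted mean, a centered residual and its variance:

$$m_e(\gamma)=\frac{\mathbb E[o_er_e/(\hat p_e+\gamma)]}{\mathbb E[o_e/(\hat p_e+\gamma)]},\qquad Z_e(\gamma)=\frac{o_e(r_e-m_e(\gamma))}{\hat p_e+\gamma},\qquad v_e(\gamma)=\mathbb E Z_e(\gamma)^2 .$$

Also define

$$J_e(\gamma)=\mathbb E\big[Z_er_e-\tfrac12\hat p_eZ_e^2\big]=\tfrac12\mathbb E[\hat p_eZ_e^2]+\gamma v_e(\gamma).$$

At $\gamma=\infty$ we use the limits $m_e=\mathbb E[r_e\mid o_e=1]$ and $Z_e=J_e=\gamma v_e=0$. With exact propensities, $m_e(0)=\mathbb Er_e$. Inflation thus moves the target from the true mean to the observed mean.

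We need the ratings to have collaborative structure. Let $m(g)$ be the matrix obtained by using one number $g$ for all pairs.

**(A3)** $\ \sup_{g\ge0}\inf_W\{\nu\|W\|_*+\|m(g)-W\|_F^2\}=o(n^2)$.

This holds if the law of each triple depends only on a user type and an item type, with $o(d)$ types, because then $\|m(g)\|_*=o(n\sqrt d)$. By quantization, it also holds if the observed law of $(r_e,\hat p_e/p)$ is a fixed continuous function of latent user and item features in compact sets.

View a nonnegative matrix $v$ as symmetric edge weights on the $n$ users and items. Its *spectral edge* is

$$\rho(v)=\inf_{x\in(0,\infty)^n}\ \max_j\Big(\frac1{x_j}+\sum_kv_{jk}x_k\Big).$$

This is Lehner's (1999) formula for the norm of the free random matrix with entry variances $v$. The *effective inflation* $\gamma^\star\in[0,\infty]^{\mathcal D}$ is any solution of

$$\text{maximize}\ \sum_eJ_e(\gamma_e)\qquad\text{subject to}\qquad\rho\big(v(\gamma)\big)\le\nu.\tag{4}$$

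The function $\rho$ is monotone and satisfies $\rho(\theta^2v)=\theta\rho(v)$. It is therefore lower semicontinuous, and a solution exists. Each $J_e$ is nonincreasing, so (4) seeks the cheapest inflation that brings the spectral edge down to $\nu$.

We measure bias by the cut norm

$$\|A\|_\square=\max\{|a^\top Ab|:\|a\|_\infty,\|b\|_\infty\le1\}.$$

It controls the sums of $A$ over all groups of users and items simultaneously.

**Theorem 4.1 (Effective Propensity Law).** *Assume (A1)–(A3), and let $m^\star_e=m_e(\gamma^\star_e)$. Let $H$ be any random matrix with $\mathcal L(H)\le\min\mathcal L+o_P(n^2)$. Then:*

1. *Over all pairs, $\|H-m^\star\|_\square=o_P(n^2)$.*
2. *On the observed pairs,*
$$\frac1{|\mathcal O|}\sum_{e\in\mathcal O}\Big(H_e-\frac{\gamma^\star_er_e+\hat p_em^\star_e}{\gamma^\star_e+\hat p_e}\Big)^2=o_P(1).$$
3. *The penalty satisfies $\nu\|H\|_*=\sum_e\gamma_e^\star v_e(\gamma_e^\star)+o_P(n^2)$.*

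*Moreover, every equilibrium of joint learning satisfies $\|F-m^\star\|_\square=o_P(n^2)$.*

The proof is in the supplementary material. Part 2 shows the mechanism. The model memorizes a fraction $\gamma^\star_e/(\gamma^\star_e+\hat p_e)$ of each residual, and this fraction is largest for the rare ratings that IPS tries to amplify. By part 1, the memorized portion does not reach the block averages of the predictions.

The theorem allows near-minimizers. It therefore also covers propensities estimated from the data, provided their ratios to $\hat p_e$ tend to one uniformly.

## 5 Bias in Rating Prediction

Let $\bar r_e=\mathbb Er_e$. Theorem 4.1 gives IPS and joint learning the same limit, so the imputation model adds no protection against bias. For example, if $\hat p_e$ is nonrandom, then $m^\star_e=\mathbb E[r_e\mid o_e=1]$ at every weight decay. This happens although the imputation model can represent $\bar r-F$ exactly. We now turn to the most favorable case.

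### 5.1 Threshold for Exact Propensities

**Corollary 5.1 (Sharp Threshold).** *Assume (A1)–(A3). Let $\hat p_e=p_e(r_e)$, where $p_e(y)=P(o_e=1\mid r_e=y)$ is nondecreasing and $\operatorname{Cov}(r_e,p_e(r_e))\ge p/L$. For equilibria $(F,G)$, the following are equivalent.*

- **(a)** *The predictor is consistent: $\sum_e|F_e-\bar r_e|=o_P(n^2)$.*
- **(b)** *Its overall average is correct: $\sum_e(F_e-\bar r_e)=o_P(n^2)$.*
- **(c)** *After zeroing some $o(n^2)$ entries, the matrix $v_e(0)=\mathbb E[(r_e-\bar r_e)^2/p_e(r_e)]$ has spectral edge at most $(1+o(1))\nu$.*
- **(d)** *The penalties are negligible: $\alpha\|F\|_*+\beta\|G\|_*=o_P(n^2)$.*

*If they fail, then along a subsequence the average prediction is too high by a positive constant, with probability tending to one.*

Condition (d) involves only the trained model, so it needs no randomized test ratings. The corollary does not contradict the unbiasedness of the DR estimator for fixed models. It shows that this unbiasedness can be lost in training.

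### 5.2 Size of the Bias

**Lemma 5.2 (Spectral Edge Bound).** *Let $\bar\sigma$ be the average of $\sqrt{v_e}$. Then $\rho(v)\ge(\sqrt N+\sqrt M)\bar\sigma$, with equality for constant $v$.*

*Proof.* Suppose $1/x_j+\sum_kv_{jk}x_k\le z$ for all $j$. Let $a$ and $b$ be the averages of $1/x_j$ over users and over items. Cauchy–Schwarz gives $(\sum_i\sqrt{v_{ui}})^2\le(z-1/x_u)Mb$. Averaging over $u$ gives $\sqrt M\bar\sigma\le\sqrt{(z-a)b}$. Likewise $\sqrt N\bar\sigma\le\sqrt{a(z-b)}$, and the two right sides sum to at most $z$. For constant $v>0$, take $1/x_u=\sqrt{Nv}$ and $1/x_i=\sqrt{Mv}$. □

Hence (2) is the threshold for identically distributed ratings on any bounded scale. For binary ratings we also get the whole bias curve.

**Corollary 5.3 (Linear Law).** *Assume (A1)–(A2). Let the triples be identically distributed, with nonconstant binary ratings and exact propensities. Then Theorem 4.1 holds with every $m^\star_e$ equal to (1).*

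*Proof.* Condition (A3) holds with one type. Centered functions of an observed binary rating form a line. So $Z_e(\gamma_e)=\theta_eZ_e(0)$ for some $\theta_e\in[0,1]$, and $J_e=(2\theta_e-\theta_e^2)J_e(0)$. By Lemma 5.2 and concavity, $\theta_e=\min\{1,\nu/\nu_c\}$ solves (4). Finally,

$$m^\star_e=\mathbb E[r_e-\hat p_eZ_e\mid o_e=1]=\mathbb E[r_e-\theta_e(r_e-\bar r_e)\mid o_e=1].\qquad\square$$

For instance, let ratings $\pm1$ be equally likely, and let likes be observed four times as often as dislikes. The true mean is $0$ and the observed mean is $0.6$. With exact propensities and $\nu=\nu_c/2$, the average prediction converges to $0.3$.

## 6 Related Work

Many variants of joint learning modify the estimator or the imputation loss (e.g., Li et al., 2023a;b). Their bias formulas treat the learned imputations as given. Abadie et al. (2024) obtain DR inference for matrix averages by cross-fitting. Ma & Chen (2019) and Mao et al. (2018) bound the error of IPS matrix completion under norm constraints or large penalties. To our knowledge, the equilibria of joint learning, the sharp threshold and the limit below it are new.

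In linear models, DR estimators are known to collapse to a single regression (Robins et al., 2007; Bruns-Smith et al., 2023). Theorem 3.1 is a nonlinear counterpart. Byrd & Lipton (2019) observe that importance weights fade during training and that regularization partly restores them. Zhai et al. (2023) prove related results for linear and wide models. Ayoub et al. (2025) examine the benefit of weighting in matrix factorization.

Weights of the form $1/(\hat p+\gamma)$ are imposed deliberately in implicit exploration (Kocák et al., 2014). Similar relative weights appear in Yamamoto & Wainwright (2026). The form is also suggested by high-dimensional regression with Gaussian designs (El Karoui et al., 2013). Defilippis et al. (2025) study under-regularized nuclear norm regression with Gaussian inputs by state evolution. These analyses do not cover sparse entry sampling with rating-dependent selection.

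Our proof uses the sharp matrix concentration theory of Bandeira et al. (2023) and Brailovskaya & van Handel (2024). Lemma A.4 follows the standard resolvent method (Ajanki et al., 2017). Building a semidefinite witness near the spectral edge is in the spirit of Montanari & Sen (2016) and Fan & Montanari (2017).

## 7 Conclusions

For matrix factorization, joint learning computes a thresholded IPS solution, and that solution uses inflated propensities. When higher ratings are more likely to be observed, exact propensities give consistency precisely when both weight decays reach the spectral edge of the weighted noise.

Our results concern full-batch losses, unrestricted latent dimension and propensities of a common order. Below the threshold we identify the fitted values and all block averages. We do not claim convergence of individual unobserved predictions there.

# Supplementary Material

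## A Proofs of Lemmas and Theorems

Unless stated otherwise, constants $C$ depend only on $L$. We fix a small $\delta>0$, and $o(\cdot)$ terms may depend on it. "With high probability" (w.h.p.) means with probability tending to one. Products and quotients of vectors are entrywise. We identify an $N\times M$ matrix $A$ with $\left(\begin{smallmatrix}0&A\\A^\top&0\end{smallmatrix}\right)$ when an $n\times n$ matrix is needed.

For $Z$ supported on $\mathcal O$, let $\mathcal V(Z)=\sum_{\mathcal O}(Z_er_e-\frac12\hat p_eZ_e^2)$. Expanding a square gives

$$\mathcal L(H)-\mathcal V(Z)=\frac12\sum_{\mathcal O}\frac{(r_e-\hat p_eZ_e-H_e)^2}{\hat p_e}+\nu\|H\|_*-\langle Z,H\rangle.\tag{5}$$

We first construct matrices that nearly close this duality gap, which identifies $H$ on $\mathcal O$. We then perturb $Z$ to pass from $\mathcal O$ to $\mathcal D$.

**Lemma A.1 (Single Entry).** *Dropping the index $e$:*

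1. *$J$ is a concave nondecreasing function of $\sqrt v$ that vanishes at $v=0$. Also $J(0)-J(\gamma)=\frac12\mathbb E[\hat p(Z(\gamma)-Z(0))^2]$.*
2. *$|Z|\le2L/p$, $|m'|\le2L/p$ and $v\le4Lp/(p/L+\gamma)^2$.*
3. *$J'=\gamma v'/2$ and $-2Lv/p\le v'\le0$. Either $v'<0$ everywhere or $Z\equiv0$. In the second case we call the entry degenerate.*

*Proof.* For centered $Y$ vanishing on $\{o=0\}$,

$$\mathbb E[Yr-\tfrac12(\hat p+\gamma)Y^2]=\text{const}-\tfrac12\mathbb E[(\hat p+\gamma)(Y-Z(\gamma))^2].$$

So $Z(\gamma)$ maximizes the concave functional $\mathbb E[Yr-\frac12\hat pY^2]$ subject to $\mathbb EY^2\le v(\gamma)$. This gives part 1.

Let $w=o/(\hat p+\gamma)$. Then $Z'=-w(Z+m')$ and $\mathbb EZ'=0$. Hence

$$m'=-\frac{\mathbb E[wZ]}{\mathbb Ew},\qquad v'=-2\mathbb E[w(Z+m')^2]\ge-2\mathbb E[wZ^2],\qquad J'=\mathbb E[Z'(m+\gamma Z)]=\frac{\gamma v'}2.$$

The bounds follow from (A1). If $v'=0$, then $Z$ is constant on $\{o=1\}$ and therefore zero. The observed rating is then constant. □

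For deterministic $\gamma$, Chebyshev's inequality shows that $\mathcal V(Z(\gamma))$ and $\sum\hat p_eZ_e^2$ are within $o_P(n^2)$ of their means. Also $|\mathcal O|\asymp n^2p$ w.h.p., and $0\le J_e\le C$.

The next lemma is the sharp concentration theorem of Brailovskaya & van Handel (2024, Section 2.3), specialized to independent entries and combined with Lehner's formula (see Bandeira et al., 2023, Lemma 2.4).

**Lemma A.2 (Spectral Norm).** *Let $X$ be a symmetric $n\times n$ matrix with zero diagonal and independent centered entries above it. Suppose $|X_{jk}|\le C/\sqrt d$, the variance matrix $S$ has row sums at most $C$, and $d\ge\log^4n$. For deterministic symmetric $A$, with probability at least $1-2/n$ and also in expectation,*

$$\lambda_{\max}(A+X)\le\inf_{Y\succ0}\lambda_{\max}\big(A+Y^{-1}+\mathbb E[XYX]\big)+C'(\log^4n/d)^{1/6}.$$

Here $\mathbb E[XYX]=\operatorname{diag}(Sy)+S\circ Y$, where $y$ is the diagonal of $Y$. The term $S\circ Y$ vanishes for diagonal $Y$. In general, Cauchy–Schwarz on its rows gives $\|S\circ Y\|\le C\|Y\|/\sqrt d$.

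In particular, $\|Z(\gamma)\|\le\rho(v(\gamma))+o(\nu)$ w.h.p. Taking $Y=I$ shows that a matrix with independent centered entries, of size and variance at most $C/p$, has norm at most $C\nu$ w.h.p. This applies to the matrix $\Xi_e=1-o_e/\pi_e$.

**Lemma A.3 (Regularized Inflation).** *There are a finite inflation $\gamma^\delta$ and positive vectors $x,\mu\in\mathbb R^n$ such that, with $S=v(\gamma^\delta)/\nu^2$ and $b_{ui}=\mu_ux_i+\mu_ix_u$,*

$$\frac1x+Sx=1,\qquad\frac\mu{x^2}-S\mu=\delta x,\qquad\gamma^\delta_e=\frac{2n}{\nu^2}b_e.\tag{6}$$

*Moreover, $\mu\le C$, $1\le x\le C\delta^{-1/3}$, and*

$$n\sum_j\mu_j\le\sum_e\gamma^\delta_ev_e(\gamma_e^\delta)+4\delta n^2.\tag{7}$$

*Proof.* Maximize $\frac1n\sum_eJ_e(\gamma_e)-\frac\delta2\|x\|_2^2$ over $\gamma\in[0,\infty]^{\mathcal D}$ and $x>0$, subject to $1/x+v(\gamma)x/\nu^2\le1$. The constraints force $x\ge1$, and a maximizer exists by compactness.

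For $\theta\ge1$, the rescaling $(v,x)\mapsto(v/\theta^2,\theta x)$ divides every constraint function by $\theta$. By Lemma A.1 it costs $O(\theta-1)$ in the objective.

Suppose a nondegenerate entry has $\gamma_e=\infty$. Raising $v_e$ to a small $\epsilon$ raises $J_e$ to at least $\gamma_e\epsilon$, where the new $\gamma_e$ tends to infinity as $\epsilon\to0$. Rescaling restores feasibility at cost $O(\epsilon)$, a contradiction. So these $\gamma_e$ are finite.

The restriction $\gamma_e\ge0$ can be dropped locally, because negative values lower $J_e$ and raise $v_e$. The rescaling direction strictly decreases all constraint functions, so the Karush–Kuhn–Tucker conditions hold with multipliers $\mu\ge0$.

Stationarity in $x$ is the second equation of (6). It forces $\mu>0$, so all constraints are tight. Stationarity in $\gamma_e$, together with $J'=\gamma v'/2$, gives the third equation. For degenerate entries we use that equation as the definition of $\gamma_e^\delta$.

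Lemma A.1 now gives $S_e\le C/(nb_e^2)$. Since $b_{jk}\ge\mu_jx_k$ and $b_{jk}^2\ge4\mu_j\mu_k$,

$$(Sx)_j\le C/\mu_j^2,\qquad(S\mu)_j\le C/\mu_j.$$

If $\mu_j^2\ge2C$, then $x_j\le2$ and $\mu_j\le4(2\delta+C/\mu_j)$. So $\mu$ is bounded, and $\delta x^3\le\mu$ bounds $x$.

The symmetric nonnegative matrix $T=\operatorname{diag}(x)S\operatorname{diag}(x)$ satisfies $T(\mu/x)\le\mu/x$, so $\|T\|\le1$. As $T\mathbf 1=x-\mathbf 1$, we get $\|x\|_2^2\le4n$. Finally, (6) gives $\sum_j\mu_j=2\mu^\top Sx+\delta\|x\|_2^2$ and $2n\mu^\top Sx=\sum_e\gamma^\delta_ev_e$. This proves (7). □

From now on, let $X=Z(\gamma^\delta)/\nu$ and $V_\delta=\sum_eJ_e(\gamma^\delta_e)$. The entries of $X$ are at most $C/\sqrt d$ in size, its variances satisfy $S_e\le C/n$, and $\|X\|\le2$ w.h.p.

**Lemma A.4 (Resolvent).** *Let $1\le y\le y'$ be bounded deterministic vectors. Suppose that $a:=1/y+Sy\ge1/y'+Sy'+c$ for a constant $c>0$. Then w.h.p. $\operatorname{diag}(a)-X\succeq(c/2)I$, and its inverse $\Gamma$ satisfies*

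$$\sum_j|\Gamma_{jj}-y_j|^2=o_P(n),\qquad\sum_{(u,i)\in\mathcal O}|\Gamma_{ui}-y_uy_iX_{ui}|^2=o_P(n).$$

*Proof.* Constants here may depend on $c$ and $\max y'$. The first claim is Lemma A.2 with $A=-\operatorname{diag}(a)$ and $Y=\operatorname{diag}(y')$. Let $\mathcal G$ be the event that it holds and $\|X\|\le2$.

Put $\epsilon=(p+1/d)^{1/10}$. For $t\ge0$, let $R=(\operatorname{diag}(a)+t+\mathrm i\epsilon-X)^{-1}$ and $g_j=\mathbb ER_{jj}$. Superscripts denote deleted indices. All these resolvents have norm at most $1/\epsilon$.

*Diagonal entries.* Schur's formula gives

$$1/R_{jj}=a_j+t+\mathrm i\epsilon-X_j^\top R^{(j)}X_j.$$

Given $R^{(j)}$, the quadratic form has mean $\sum_kS_{jk}R^{(j)}_{kk}$ and variance at most $C/(d\epsilon^2)$. Deleting an index, or resampling one user's row, changes $R$ by a matrix of rank at most two. It therefore changes $\sum_kS_{jk}R_{kk}$ by at most $C/(n\epsilon)$. By the Efron–Stein inequality, the quadratic form is within $C/(\epsilon\sqrt d)$ of $(Sg)_j$ in $L^2$.

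Let $D_j=a_j+t+\mathrm i\epsilon-(Sg)_j$. Both $D_j$ and $1/R_{jj}$ have imaginary part at least $\epsilon$. So, uniformly in $j$ and $t$,

$$\mathbb E|R_{jj}-1/D_j|^2\le C/(d\epsilon^6)=o(1).\tag{8}$$

For large $t$ we have $|g|<y'$. Whenever $|g|\le y'$, we have $|D_j|\ge1/y_j'+c$, and (8) gives $|g|<y'$ strictly. By continuity, this holds down to $t=0$.

At $t=0$, comparing $D_j$ with $1/y_j=a_j-(Sy)_j$ gives

$$|g-y|\le yy'\,S|g-y|+o(1).$$

For $w=y'-y$, the hypothesis gives $yy'\,Sw\le w-c$. Thus $c\le w\le C$, and $\operatorname{diag}(yy')S$ is a strict contraction in the maximum norm weighted by $w$. So $\|g-y\|_\infty=o(1)$, and (8) yields $\sum_j|R_{jj}-y_j|^2=o_P(n)$.

*Observed entries.* Schur's formula for the block $\{u,i\}$ gives

$$R_{ui}=(R_{uu}R_{ii}-R_{ui}^2)(X_{ui}+\xi_{ui}),\qquad\xi_{ui}=\sum_{k,l\notin\{u,i\}}X_{uk}R^{(ui)}_{kl}X_{li}.$$

The variable $\xi_{ui}$ is independent of $o_{ui}$ and has second moment at most $C/(n\epsilon^2)$. Hence $\mathbb E\sum_{\mathcal O}|\xi_e|^2\le Cnp/\epsilon^2=o(n)$.

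On $\mathcal G$ we have $\|R\|\le2/c$, so

$$|R_{ui}-y_uy_iX_{ui}|\le C|X_{ui}|\big(|R_{uu}-y_u|+|R_{ii}-y_i|+|R_{ui}|\big)+C|\xi_{ui}|.$$

The rows of $X$ have bounded norm, and $\sum X_{ui}^2|R_{ui}|^2\le Cn/d$. So the squares sum to $o_P(n)$ over $\mathcal O$. Finally, $\|R-\Gamma\|_F^2\le C\epsilon^2n$ on $\mathcal G$. □

**Lemma A.5 (Optimal Value).** *W.h.p., $\min\mathcal L\le V_\delta+C\delta n^2$.*

*Proof.* Let $y^s=x+s\mu$. By (6),

$$a^s:=1/y^s+Sy^s=1-s\delta x+\frac{s^2\mu^2}{x^2y^s}.$$

Take $s=\delta^2$. For small $\delta$, both $a^0-a^s$ and $a^s-a^{2s}$ are at least $\delta^3/2$. Lemma A.4 applies to the pairs $(y^0,y^s)$ and $(y^s,y^{2s})$, giving inverses $\Gamma^0$ and $\Gamma^s$.

W.h.p. $K=(\Gamma^s-\Gamma^0)/s$ is positive semidefinite, and $\operatorname{tr}K=\sum_j\mu_j+o_P(n)$. On $\mathcal O$ we have $K_{ui}=(b_{ui}+s\mu_u\mu_i)X_{ui}$, up to errors whose squares sum to $o_P(n)$.

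Let $B$ be $2n/\nu$ times the user-item block of $K$. That block has nuclear norm at most $\frac12\operatorname{tr}K$. So (7) gives

$$\nu\|B\|_*\le\sum_e\gamma^\delta_ev_e(\gamma^\delta_e)+4\delta n^2+o_P(n^2).$$

Call an error $\zeta$ *negligible* if $\sum_{\mathcal O}\zeta_e^2/\hat p_e=o_P(n^2)$. By (6), on $\mathcal O$ we have $B_e=\gamma^\delta_eZ_e(\gamma^\delta_e)+O(\delta^2)$ up to a negligible error.

Next, quantize $(x_j,\mu_j)$. This splits $\mathcal D$ into rectangles on each of which $\gamma^\delta$ varies by at most $\delta p$. Their number depends only on $\delta$ and $L$. On each rectangle, use the restriction of the approximant from (A3) at one value of $\gamma^\delta$. Restriction does not increase the nuclear norm, so the assembled matrix $W$ has $\nu\|W\|_*=o(n^2)$. Since $|m'|\le2L/p$, we have $W_e=m_e(\gamma_e^\delta)+O(\delta)$ up to a negligible error.

On $\mathcal O$, therefore, $r_e-W_e-B_e=\hat p_eZ_e(\gamma^\delta_e)+O(\delta)$ up to a negligible error. By Cauchy–Schwarz, w.h.p.

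$$\ell(W+B)\le\tfrac12\sum_e\mathbb E[\hat p_eZ_e(\gamma_e^\delta)^2]+C\delta n^2.$$

Adding the penalty proves the lemma. □

**Lemma A.6 (From Observed Pairs to All Pairs).** *W.h.p., every $H$ with $\mathcal L(H)\le V_\delta+C\delta n^2$ satisfies $\|\Xi\circ H\|_\square\le C'\delta^{1/6}n^2$.*

*Proof.* Condition on $\mathcal O$. The entries of $X$ remain independent and centered, with variances $S^{\mathcal O}_e=o_eS_e/\pi_e$. W.h.p. $\mathcal O$ has the following properties, and we fix such an $\mathcal O$.

- $|\mathcal O|\le Cn^2p$ and $\|\Xi\|\le C\nu$.
- $\|S^{\mathcal O}x-Sx\|_\infty=o(1)$, by Bernstein's inequality.
- $\mathcal V(\nu X)\ge V_\delta-\delta n^2$ with conditional probability at least $3/4$.

Let $t=\sqrt\delta$. For $\sigma\in\{\pm1\}^n$, define

$$\Delta^\sigma_{ui}=\Xi_{ui}\,\sigma_u\sigma_i/\sqrt{x_ux_i}.$$

Apply Lemma A.2 with $A=t\Delta^\sigma/\nu$ and $Y=(\operatorname{diag}(1/x)-A)^{-1}$. The matrix $\operatorname{diag}(\sqrt x)A\operatorname{diag}(\sqrt x)$ has zero diagonal and norm at most $Ct\le1/2$. So $Y\succ0$ and $\|Y\|\le2\max x$, and the Neumann series gives $Y_{jj}\le(1+Ct^2)x_j$. Using (6), with conditional probability at least $1-2/n$,

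$$\|\nu X+t\Delta^\sigma\|\le\nu(1+C_1t^2).$$

The perturbation thus costs only second order in $t$.

We need a suitable $Z$ for all $\sigma$ at once. Define

$$T_\sigma=\max\big\{\mathcal V(Z):\ Z\text{ supported on }\mathcal O,\ |Z_e|\le2L/p,\ \|Z+t\Delta^\sigma\|\le\nu(1+C_1t^2)\big\}.$$

Given $\mathcal O$, the feasible set is deterministic and nonempty. We have shown that $T_\sigma\ge V_\delta-\delta n^2$ with probability at least $1/2$. Changing one observed $(r_e,\hat p_e)$ changes $T_\sigma$ by at most $C/p$. McDiarmid's inequality therefore gives

$$P(T_\sigma<V_\delta-2\delta n^2\mid\mathcal O)\le2e^{-\delta^2nd/C}.$$

Since $d\to\infty$, a union bound covers all $2^n$ sign vectors.

Apply (5) with a maximizer $Z$ for $T_\sigma$. Since $\nu\|H\|_*\le\mathcal L(H)\le Cn^2$,

$$C\delta n^2\ge\nu\|H\|_*-\langle Z+t\Delta^\sigma,H\rangle+t\langle\Delta^\sigma,H\rangle\ge t\langle\Delta^\sigma,H\rangle-Ct^2n^2.$$

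So $\langle\Delta^\sigma,H\rangle\le C\sqrt\delta\,n^2$. The left side is affine in each $\sigma_j$, so the bound extends to $[-1,1]^n$. Substitute $\sigma_j\sqrt{x_j/\max x}$ for $\sigma_j$ and use $\max x\le C\delta^{-1/3}$. □

**Proof of Theorem 4.1.** Let $V^\star$ be the value of (4), and let $Z^\star=Z(\gamma^\star)$. By (6), $\gamma^\delta$ is feasible for (4), so $V_\delta\le V^\star$. Lemmas A.5 and A.6 hold for every small $\delta$. Hence

$$\mathcal L(H)\le V^\star+o_P(n^2),\qquad\|\Xi\circ H\|_\square=o_P(n^2).$$

We also have $\mathcal V(Z^\star)=V^\star+o_P(n^2)$. W.h.p., $\|Z^\star\|\le(1+o(1))\nu$ and $\nu\|H\|_*\le Cn^2$. Put $h_e=r_e-\hat p_eZ^\star_e$. Identity (5) gives

$$\mathcal L(H)=V^\star+o_P(n^2),\qquad\sum_{\mathcal O}(H_e-h_e)^2/\hat p_e=o_P(n^2).\tag{9}$$

The second statement is part 2. It implies $\ell(H)=\frac12\sum_e\mathbb E[\hat p_e(Z_e^\star)^2]+o_P(n^2)$. Subtracting this from the first statement gives part 3.

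For part 1, write

$$H-m^\star=\Xi\circ H+\frac o\pi\circ(H-h)+\Big(\frac o\pi\circ h-m^\star\Big).$$

The first term was bounded above. The absolute entries of the second sum to $o_P(n^2)$, by (9) and Cauchy–Schwarz. Since $|h_e|\le1$ and $\mathbb E[h_e\mid o_e=1]=m^\star_e$, the third has independent centered entries. Its spectral norm is at most $C\nu$ w.h.p., so its cut norm is at most $Cn\nu=o(n^2)$.

At an equilibrium, Theorem 3.1 shows that $F+G$ minimizes $\mathcal L$ and that $\|G\|\le\alpha=o(n)$. The claim for $F$ follows. □

**Proof of Corollary 5.1.** Let $H=F+G$, so that $\|H\|_*=\|F\|_*+\|G\|_*$. Clearly (a) implies (b).

*(b) implies (c).* Put $\omega=p_e(r_e)/(p_e(r_e)+\gamma)$. Since $p_e$ is nondecreasing,

$$m_e(\gamma)-\bar r_e=\frac{\operatorname{Cov}(\omega,r_e)}{\mathbb E\omega}\ge\frac{\gamma\operatorname{Cov}(p_e(r_e),r_e)}{Lp(Lp+\gamma)}\ge\frac1C\min\{\gamma/p,1\}.\tag{10}$$

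By Theorem 4.1, (b) then gives $\sum_e\min\{\gamma^\star_e/p,1\}=o(n^2)$. So for some $\epsilon\to0$, all but $o(n^2)$ entries have $\gamma^\star_e\le\epsilon p$. On these entries, Lemma A.1 gives $v_e(0)\le e^{2L\epsilon}v_e(\gamma_e^\star)$. Feasibility of $\gamma^\star$ yields (c).

*(c) implies (d).* Set $\gamma_e=\infty$ on the zeroed entries. Elsewhere choose $\gamma_e$ with $v_e(\gamma_e)=\theta^2v_e(0)$, where $\theta=1-o(1)$ makes $\gamma$ feasible. Concavity gives $V^\star\ge\sum_eJ_e(0)-o(n^2)$. By Lemma A.1,

$$\sum_e\mathbb E[\hat p_e(Z^\star_e-Z_e(0))^2]=o(n^2).$$

So both $V^\star$ and $\frac12\sum_e\mathbb E[\hat p_e(Z^\star_e)^2]$ equal $\sum_eJ_e(0)+o(n^2)$. Their difference is $\sum_e\gamma^\star_ev_e(\gamma_e^\star)$, and part 3 of Theorem 4.1 gives (d).

*(d) implies (a).* Choose a deterministic $b$ with $\nu b=o(n^2)$ and $\|H\|_*\le b$ w.h.p. Use (5) with $Z=Z(0)$, which has norm at most $C\nu$ and satisfies $r_e-\hat p_eZ_e(0)=\bar r_e$ on $\mathcal O$. By (9) and $V^\star\le\sum_eJ_e(0)$,

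$$\sum_{\mathcal O}(H_e-\bar r_e)^2/\hat p_e=o_P(n^2).$$

Let $\varepsilon$ be a matrix of independent random signs. Symmetrization, the contraction inequality and Lemma A.2 give

$$\mathbb E\sup_{\|A\|_*\le b}\sum_e\Xi_e\big(|A_e-\bar r_e|-|\bar r_e|\big)\le2b\,\mathbb E\|\varepsilon\circ o/\pi\|\le C\nu b=o(n^2).$$

Also $\sum_e\Xi_e|\bar r_e|=o_P(n^2)$. Together these give $\sum_e|H_e-\bar r_e|=o_P(n^2)$. Since $\|G\|_F^2\le\alpha\|G\|_*=o_P(n^2)$, (a) follows.

Finally, the deterministic sum $\sum_e(m^\star_e-\bar r_e)$ is nonnegative by (10). If (b) fails, this sum is at least a positive multiple of $n^2$ along a subsequence. Theorem 4.1 transfers the bound to $F$. □
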